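# Closed nominal rewriting and the cost of checking freshness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the basic operations of closed nominal rewriting on terms with unknowns and a given freshness context. Up to logarithmic factors, three problems are equivalent to testing whether a sparse directed graph is transitive: α-equivalence, closedness of a rule, and matching with a linear pattern (the last two by randomised reductions). A linear-time algorithm for any of them would detect triangles in $N$-vertex graphs in time $O(N^2)$. We decide general nominal matching in randomised time $O(n^{1.346})$, and combinatorially in time $O(n^{3/2}\log n)$. Under the Boolean matrix multiplication hypothesis, the exponent $3/2$ is optimal for combinatorial algorithms. For each fixed closed rule, over a signature with a binary term-former, we show that listing redexes either takes linear time or is at least as hard as transitivity, according to a syntactic test on the rule.

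## 1 Introduction

Rewriting is a practical way to decide equalities because its elementary operations are cheap. Two first-order terms can be compared, or one matched against the other, in linear time. It is natural to ask how much of this survives when terms contain binders.

Nominal terms [13] represent binding with *atoms*, which can be abstracted, and *unknowns*, which can be instantiated. A *freshness context* $\Delta$ lists assumptions $a\#X$, read as "$a$ is not free in $X$". Fernández and Gabbay [8] propose *closed* rewriting as an efficient way to decide judgements $\Delta\vdash s=t$. One checks that the rules are closed, rewrites both terms to normal form using nominal matching, and compares the results for α-equivalence. They state that matching, α-equivalence and closedness can each be handled in linear time [8, Remark 5.2, Section 5.3, Section 6], referring to the algorithms of Calvès and Fernández [4].

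For ground terms, matching and α-equivalence are indeed linear. Equational reasoning, however, needs unknowns. Consider
$$\Delta\vdash [z][a][b]\mathsf f(X,Y)\approx_\alpha[a][b][z]\mathsf f(X,Y).$$
This holds exactly when $\Delta$ declares each of the three atoms fresh for each of the two unknowns. With $r$ abstractions and $r$ unknowns, terms of size $O(r)$ demand $r^2$ assumptions. One such equation is harmless, since $\Delta$ must then be large too. But many equations can share a single $\Delta$, and checking them together amounts to searching a graph for a triangle. This paper works out the consequences, and shows that for α-equivalence and closedness there is no other obstacle.

Write $n$ for the size of the input and $m$ for the number of assumptions in the context. Our contributions are as follows.

- We show that α-equivalence, closedness, and matching with linear patterns are equivalent to transitivity of sparse directed graphs, up to logarithmic factors (Theorems 3.1 and 4.8). The reductions from the last two problems to transitivity are randomised. Each of the three linear bounds stated in [8] would thus give triangle detection in time $O(N^2)$.

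- We decide matching, with arbitrary patterns, in deterministic time $O(n(1+\sqrt m)\log n)$ and in randomised time $O(n^{1.346})$ (Theorem 4.9). To our knowledge the best previous bound for the general problem was quadratic. Under the Boolean matrix multiplication hypothesis, no combinatorial algorithm improves the first bound by a polynomial factor, for any $m=n^\beta$ with $0<\beta\le1$ (Corollary 3.2).

- We classify fixed closed rules by the cost of listing their redexes (Theorem 5.4). The cost is linear if the left-hand side repeats no unknown and hides no abstraction from an unknown below it. For every other closed rule, including the η-rule, the problem is at least as hard as transitivity when a binary term-former is available. It can always be solved in time $O(n^{3/2}\log^2n)$.

The reductions are unconditional. The superlinear lower bounds drawn from them depend on the stated hypothesis.

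Section 2 fixes the syntax and the decision problems. Section 3 proves the lower bounds. Section 4 gives the algorithms and the converse reductions, and compares them with earlier work. Section 5 treats redexes, and Section 6 concludes.

## 2 Syntax and decision problems

### 2.1 Terms and closed rules

We follow the definitions of [8].

**Definition 2.1.** **Terms** are given by
$$s,t::=a\mid\pi\cdot X\mid[a]t\mid\mathsf f(t_1,\dots,t_k),$$
where $a$ is an atom, $X$ an unknown, $\mathsf f$ a term-former of arity $k$, and $\pi$ a permutation moving finitely many atoms. We call $\pi\cdot X$ a **suspension**. A term is **linear** if no unknown occurs twice in it, and **ground** if no unknown occurs in it.

The term $\pi\cdot t$ is obtained by applying $\pi$ to every atom leaf and abstracted atom, and replacing each $\rho\cdot X$ by $(\pi\circ\rho)\cdot X$. A substitution $\sigma$ replaces $\rho\cdot X$ by $\rho\cdot\sigma(X)$, without avoiding capture. We identify nodes with their addresses and write $t|_p$ for the subterm at $p$.

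**Definition 2.2.** A **freshness context** $\Delta$ is a finite set of pairs $a\#X$. Put $\Delta(X)=\{a\mid a\#X\in\Delta\}$. The judgements $\Delta\vdash a\#t$ and $\Delta\vdash s\approx_\alpha t$ are defined inductively as follows, where $a\ne b$.

- $a\#b$ and $a\#[a]t$ always hold. We have $a\#[b]t$ if $a\#t$, and $a\#\mathsf f(t_1,\dots,t_k)$ if $a\#t_i$ for all $i$. We have $a\#\pi\cdot X$ if $\pi^{-1}(a)\in\Delta(X)$.
- $a\approx_\alpha a$ always holds, and $\approx_\alpha$ is preserved by term-formers and by $[a]$. We have $\pi\cdot X\approx_\alpha\rho\cdot X$ if $\pi$ and $\rho$ agree outside $\Delta(X)$. We have $[a]s\approx_\alpha[b]t$ if $b\#s$ and $(b\ a)\cdot s\approx_\alpha t$.

**Definition 2.3.** A **matching problem** consists of a pattern $\nabla\vdash l$ and a subject $\Delta\vdash s$ with no unknowns in common. A **solution** is a substitution $\sigma$ for the unknowns of the pattern such that $\Delta\vdash l\sigma\approx_\alpha s$, and $\Delta\vdash a\#\sigma(X)$ for all $a\#X\in\nabla$. If there is one, the pattern **matches** the subject.

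**Definition 2.4.** A prime denotes a **freshened copy**, in which atoms and unknowns are injectively replaced by new ones. We call $\nabla\vdash l$ **closed** if $\nabla'\vdash l'$ matches
$$\nabla,\ \mathit{atms}(\nabla',l')\#\mathit{unkn}(\nabla,l)\ \vdash\ l.$$
The added assumptions declare every new atom fresh for every old unknown. A rule $R=(\nabla\vdash l\to r)$ is closed if $\nabla\vdash(l,r)$ is closed.

A node $q$ of $s$ is a **redex** of $R$ in $\Delta\vdash s$ if, for a copy $R'$ fresh for $R$, $\Delta$ and $s$, the pattern $\nabla'\vdash l'$ matches
$$\Delta,\ \mathit{atms}(R')\#\mathit{unkn}(\Delta,s)\ \vdash\ s|_q.$$

Every closed rewrite step of [8, Definition 5.7] takes place at a redex.

Terms are given as trees, and permutations as lists of swappings. The **size** $n$ of an input counts nodes, swappings and freshness assumptions. We use a RAM with $\Theta(\log n)$-bit words, and symbols are integers of magnitude $O(n)$. Randomised algorithms may err with probability at most $1/3$. In the lower bounds the signature is assumed to contain a binary term-former $\mathsf f$.

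### 2.2 α-equivalence and closedness, leaf by leaf

We use a nameless description of terms, in the manner of de Bruijn [3]. An unknown is treated as having one argument for each atom that may be free in it.

**Definition 2.5.** Fix $\Delta$. The **skeleton** of a term is its tree with the names of atoms and the permutations erased.

An atom leaf $b$ has one **slot**, which holds $b$. A suspension $\pi\cdot X$ has a slot $c$ for each atom $c\notin\Delta(X)$, and this slot holds $\pi(c)$.

For a node $p$ of $t$, let $\mathit{val}^t_p(b)$ be the nearest abstraction node $[b]$ strictly above $p$, or the atom $b$ if there is none. This is an injective function of $b$. A slot at $p$ that holds $b$ has **value** $\mathit{val}^t_p(b)$.

**Lemma 2.6.**

1. The terms $t$ and $\pi\cdot t$ have the same skeleton and slots. Values that are nodes are unchanged, and values that are atoms are moved by $\pi$.
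2. $\Delta\vdash a\#t$ if and only if no slot of $t$ has value $a$.
3. $\Delta\vdash s\approx_\alpha t$ if and only if $s$ and $t$ have the same skeleton and corresponding slots have equal values.

*Proof.* Parts 1 and 2 are immediate inductions on $t$. For part 3 we use induction on the number of nodes. The cases of atoms, suspensions and term-formers restate Definition 2.2.

The values of $[a]s$ arise from those of $s$ by an injective map, which sends $a$ to the root and shifts addresses. This settles the comparison of $[a]s$ with $[a]t$.

Now compare $[a]s$ with $[b]t$, where $a\ne b$. No slot of $[b]t$ has value $b$. So either side of the claimed equivalence implies $\Delta\vdash b\#s$. Under that condition, $[a]s$ and $[b](b\ a)\cdot s$ have the same values, by parts 1 and 2. Apply the previous case and the induction hypothesis to $(b\ a)\cdot s$ and $t$. ∎

We will twice use the following fact. An injective map from a cofinite set of atoms to atoms, moving finitely many of them, extends to a permutation. Indeed, it restricts to a partial injection on a finite set containing the undefined points, the moved points and their images.

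The next lemma is a form of the syntactic description of closedness in [7]. We derive it from Definition 2.4, whose extended context can have quadratic size and so should not be written out.

**Lemma 2.7.** For a suspension $\pi\cdot X$ at node $p$ of $l$, put $w_p(c)=\bullet$ if $\pi(c)$ is abstracted above $p$, and $w_p(c)=\pi(c)$ otherwise. Then $\nabla\vdash l$ is closed if and only if

- every atom leaf of $l$ is bound, and
- $w_p$ and $w_q$ agree outside $\nabla(X)$ whenever $p,q$ are occurrences of the same unknown $X$.

*Proof.* Apply Lemma 2.6 in the extended context. Corresponding atom leaves of $l'$ and $l$ have equal values exactly when they are bound. If $X$ occurs in $l$, a solution must send $X'$ to some $\tau\cdot X$.

The slots of $X$ are the atoms outside $\nabla(X)$ that are not new. For new atoms $w_p(c)=c$ at every $p$, so they can be ignored. At an occurrence $p$, slot $c$ imposes
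$$\mathit{val}^{l'}_p(\pi'(\tau(c)))=\mathit{val}^l_p(\pi(c)).$$
If $w_p(c)=\bullet$, this says $\pi'(\tau(c))=\pi(c)'=\pi'(c')$, that is, $\tau(c)=c'$. Otherwise it says $\tau(c)=\pi(c)$, which is not a new atom. So these demands are consistent only if $w_p(c)$ is independent of $p$.

Conversely, if it is independent of $p$, the demands define an injective map on the slots, which extends to a permutation $\tau$. For $a\in\nabla(X)$ no slot is sent to $a'$, since $a$ is not a slot. Hence $a'\#\tau\cdot X$ holds as required. If $X$ occurs only in $\nabla$, send $X'$ to $X$. ∎

### 2.3 Transitivity

**Definition 2.8.** **Transitivity** is the problem of deciding whether a directed graph, given by its list of edges, is transitive. **Containment** is the following problem. Given lists $A\subseteq I\times K$, $B\subseteq K\times J$ and $C\subseteq I\times J$, decide whether $(i,k)\in A$ and $(k,j)\in B$ always imply $(i,j)\in C$.

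These problems reduce to each other in linear time. Transitivity is the case $A=B=C$. Conversely, if $I,K,J$ are made disjoint, containment holds exactly when $A\cup B\cup C$ is transitive.

It is well known that they include triangle detection. A simple graph on $N$ vertices with edge relation $E$ is triangle-free exactly when containment holds for $A=B=E$ and $C$ the complement of $E$. This instance has size $O(N^2)$. No $O(N^2)$ algorithm for triangle detection is known.

The **Boolean matrix multiplication (BMM) hypothesis** says that no combinatorial algorithm multiplies $N\times N$ Boolean matrices in time $O(N^{3-\varepsilon})$ with $\varepsilon>0$. It is equivalent to the same statement for triangle detection [14]. As usual, "combinatorial" is an informal term which excludes fast algebraic matrix multiplication. The known combinatorial savings are subpolynomial [15].

On the algebraic side we use the following result.

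**Theorem 2.9** (Abboud, Bringmann, Fischer and Künnemann [1, Theorems 1.1 and 1.4])**.** Let $M$ be the total number of nonzero entries in two matrices and their product. The product can be computed in time $O(M^{1.3459})$. The algorithm is deterministic for Boolean matrices, and randomised, succeeding with high probability, for integer matrices.

Our integer matrices will have word-sized entries. Containment can be decided within the same bound: compute the Boolean product of $A$ and $B$, and reject if this takes longer than an output of size $|C|$ would allow.

## 3 Lower bounds for α-equivalence, matching and closedness

Reserve an atom $o$, and write $\langle t_1,\dots,t_r\rangle$ for $\mathsf f(t_1,\dots\mathsf f(t_r,[o]o)\dots)$. The empty tuple is $[o]o$.

**Theorem 3.1 (Hardness).** Transitivity reduces in deterministic linear time to each of α-equivalence, closedness of a rule, and matching with a linear pattern. The instances use one binary term-former and no swappings.

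*Proof.* Take a containment instance. We may assume that every $j\in J$ and every $k\in K$ occurs in $B$. Introduce atoms $a_i$ for $i\in I$, another atom $z$, and unknowns $X_j$ for $j\in J$. Put
$$\Delta=\{a_i\#X_j\mid(i,j)\in C\}\cup\{z\#X_j\mid j\in J\}.$$
For $k\in K$, let $i_1,\dots,i_r$ list the $i$ with $(i,k)\in A$, and put
$$u_k=\langle X_j\mid(k,j)\in B\rangle,\qquad s_k=[z][a_{i_1}]\cdots[a_{i_r}]u_k,\qquad t_k=[a_{i_1}]\cdots[a_{i_r}][z]u_k.$$
Let $s=\langle s_k\mid k\in K\rangle$ and $t=\langle t_k\mid k\in K\rangle$. All of this has linear size.

Call a slot **bad** if it is the slot $a_i$ of some $X_j$ in $u_k$, where $(i,k)\in A$. The slot $a_i$ of $X_j$ exists exactly when $(i,j)\notin C$. So containment holds if and only if there is no bad slot.

*α-equivalence.* The terms $s$ and $t$ have the same skeleton and agree at atom leaves. A slot $c$ of a suspension that is not bad has value $c$ in both, since $c\neq z$. The values of a bad slot are abstractions at different depths. By Lemma 2.6, $\Delta\vdash s\approx_\alpha t$ if and only if there is no bad slot.

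*Closedness.* Consider the rule $\Delta\vdash s\to\langle X_j\mid j\in J\rangle$. Its atom leaves are bound. On the right, $w_p(c)=c$ for every slot $c$. On the left, $w_p(c)=\bullet$ for bad slots and $w_p(c)=c$ for the others. By Lemma 2.7, the rule is closed if and only if there is no bad slot.

*Matching.* Let $l_k=[z]\cdots[z]W_k$, with $r+1$ abstractions and a new unknown $W_k$. Match the linear pattern $\{z\#W_k\mid k\in K\}\vdash\langle l_k\mid k\in K\rangle$ against $\Delta\vdash s$. If there is no bad slot, then $W_k\mapsto u_k$ is a solution. Conversely, for any solution $\sigma$, the $r+1$ displayed abstractions of $l_k\sigma$ are not the value of any slot, because $\Delta\vdash z\#\sigma(W_k)$. The same is then true in $s_k$, so there is no bad slot. ∎

**Corollary 3.2.** Consider any of the three problems of Theorem 3.1.

1. An algorithm with running time $O(n^\gamma)$, where $\gamma\ge1$, yields triangle detection in time $O(N^{2\gamma})$.
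2. Let $0<\beta\le1$ and $\varepsilon>0$. Under the BMM hypothesis, no combinatorial algorithm runs in time $O(n^{1+\beta/2-\varepsilon})$ on the inputs with $|\Delta|=O(n^\beta)$.

*Proof.* Part 1 follows from Section 2.3. For part 2, take the containment instance of an $N$-vertex graph. Cut $I$ and $J$ into blocks of size at most $L=\lceil N^{\beta/(2-\beta)}\rceil$. Each of the $O(N^2/L^2)$ pairs of blocks gives an input of size $O(NL)$, which we pad with copies of $[o]o$ to size $n=\Theta(NL)$. Its context has size $O(L^2)=O(n^\beta)$. Building these inputs takes time $O(N^3/L)$, and solving them would take time
$$O\big((N/L)^2\cdot NL\cdot L\cdot(NL)^{-\varepsilon}\big)=O(N^{3-\varepsilon}).\qquad∎$$

**Remark 3.3.** Suppose every left-hand side of a rewrite theory contains a term-former other than $\mathsf f$. Then $s$ and $t$ have no redexes, and the decision procedure of [8, Section 5.3] has only to compare them. The lower bounds therefore apply to that procedure even when it performs no rewrite step.

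## 4 Upper bounds and equivalence with transitivity

### 4.1 Comparing versions of an array

While a term is traversed, the function $\mathit{val}$ changes in one entry at a time. Lemma 2.6 asks us to compare its states at different moments, ignoring some entries. We first study that problem by itself.

**Definition 4.1.** A **history** of size $n$ consists of:

- an array $e_0$ of length $O(n)$, and $O(n)$ single-entry writes producing **versions** $e_1,\dots,e_T$, all entries being integers of magnitude $O(n)$;
- $O(n)$ sets of indices $M_Y$, called **masks**, of total size $m=O(n)$;
- $O(n)$ **tests** $(i,j,Y)$.

A test **passes** if $e_i$ and $e_j$ agree outside $M_Y$. The history is **anchored** if all tests with the same $Y$ have the same first component $i_Y$.

**Lemma 4.2.** Suppose we have $O(n)$ intervals labelled from $I$ and $O(n)$ points labelled from $J$, all in $\{0,\dots,O(n)\}$, and a relation $C\subseteq I\times J$. Consider the statement that $(i,j)\in C$ whenever an interval labelled $i$ contains a point labelled $j$. It can be expressed as a containment instance in time $O(n\log n+|C|)$.

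*Proof.* Let $K$ be the set of dyadic intervals. Split each given interval into $O(\log n)$ members of $K$, and let $A$ relate its label to them. Let $B$ relate each member of $K$ to the labels of the points in it. Each point contributes $O(\log n)$ pairs. ∎

**Proposition 4.3.** For a history of size $n$:

1. the results of all tests can be computed in deterministic time $O(n(1+\sqrt m)\log n)$;
2. whether all tests pass can be decided in randomised time $O(n^{1.346})$;
3. if the history is anchored, whether all tests pass reduces to containment in randomised time $O(n\log^2n)$.

*Proof.* (1) Put a complete binary tree over the indices. For each write, make new copies of the nodes on the path to the written entry, so that each version has its own root. There are $O(n)$ copies on each level. Name the leaves by their contents. Then name the copies level by level, by radix sorting the pairs of names of their children. After time $O(n\log n)$, two copies of a node have equal names exactly when they have equal contents.

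Suppose $|M_Y|\le\sqrt m$. To answer $(i,j,Y)$, descend from both roots together, entering only subtrees whose names differ. Stop at the first differing index outside $M_Y$. At most $|M_Y|+1$ leaves are reached, each at cost $O(\log n)$, including a binary search in $M_Y$.

There are at most $\sqrt m$ larger masks. For each of them, repeat the naming with the writes to $M_Y$ ignored. Each of its tests is then a comparison of two root names.

(2) Form a matrix $V$ with a row $e_y-e_x$ for each dyadic interval $(x,y]\subseteq(0,T]$. That row has at most $y-x$ nonzero entries, so $V$ has $O(n\log n)$ in all. Each difference $e_j-e_i$ is a signed sum of $O(\log n)$ rows.

Select each test independently with probability $1/2$. We can write down a matrix $U$, with $O(n\log n)$ nonzero entries, such that row $Y$ of $UV$ is the sum of $e_j-e_i$ over the selected tests $(i,j,Y)$.

If all tests pass, each row $Y$ vanishes outside $M_Y$, so $UV$ has at most $m$ nonzero entries. Suppose instead that a test fails at $c\notin M_Y$. Whichever other tests are selected, at most one of the two choices for this test makes entry $(Y,c)$ zero. So that entry is nonzero with probability at least $1/2$.

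Run the algorithm of Theorem 2.9 for as long as it needs on products with at most $m$ nonzero entries. Accept if it finishes and every row of the result vanishes outside its mask. A constant number of repetitions gives the required error, and $(n\log n)^{1.3459}=O(n^{1.346})$.

(3) Group the masks that have tests by the least power of two $h\ge2(|M_Y|+1)$. There are $O(\log n)$ groups, which we treat separately.

Choose a uniformly random map $g$ from indices to $\{1,\dots,h\}$. Choose an independent random bit $\xi(c,v)$ for each index $c$ and each content $v$ that it ever has. Define arrays of $h$ bits by
$$\hat e_t(y)=\bigoplus_{g(c)=y}\xi(c,e_t(c)),$$
and replace $M_Y$ by $g(M_Y)$. Each write changes at most one bit.

A passing test still passes. Suppose a test fails at $c\notin M_Y$. Then $g(c)\notin g(M_Y)$ with probability at least $1/2$. Given $g$, the two bits at $g(c)$ differ with probability $1/2$. So the test still fails with probability at least $1/4$.

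Label by $(y,x)$ each maximal interval of times during which $\hat e(y)=x$. There are $O(n)$ such intervals. For each test $(i_Y,j,Y)$, make $j$ a point labelled $Y$. Put
$$((y,x),Y)\in C\iff y\in g(M_Y)\ \text{ or }\ x=\hat e_{i_Y}(y).$$
The hashed tests all pass exactly when the statement in Lemma 4.2 holds. Each $Y$ contributes at most $2h=O(|M_Y|+1)$ pairs to $C$, and these can be read off at time $i_Y$ while replaying the writes. So each group yields a containment instance in time $O(n\log n)$. Take the disjoint union over all groups and over a constant number of independent trials. ∎

### 4.2 α-equivalence and closedness

**Proposition 4.4.** α-equivalence reduces to containment in deterministic time $O(n\log n)$.

*Proof.* Check that $s$ and $t$ have the same skeleton. Traverse them together, keeping $\mathit{val}^s_p$ and $\mathit{val}^t_p$ in arrays and undoing changes on the way back. Check atom leaves directly.

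At corresponding suspensions $\pi\cdot X$ and $\rho\cdot X$, check directly the slots $c$ mentioned in the swappings of $\pi$ or $\rho$. Let $D$ be the set of the remaining atoms $c$ with $\mathit{val}^s_p(c)\ne\mathit{val}^t_p(c)$. By Lemma 2.6, it remains to check that $D\subseteq\Delta(X)$.

We maintain $D$ throughout the traversal. Entering or leaving an abstraction affects at most two atoms. Entering or leaving a suspension affects only the atoms in its swappings. So there are $O(n)$ insertions and deletions. Label by $c$ each maximal interval of times during which $c\in D$. Label by $X$ the time of each visit to a suspension of $X$. Apply Lemma 4.2 with $C=\Delta$. ∎

**Proposition 4.5.** Closedness of $\nabla\vdash l$ reduces in linear time to deciding whether all tests pass in an anchored history with masks $\nabla(X)$.

*Proof.* Traverse $l$, keeping an array $e$ with $e(b)=\bullet$ if $b$ is abstracted above the current node, and $e(b)=b$ otherwise. Check that atom leaves are bound. At a suspension $\pi\cdot X$ at $p$, turn $e$ into $e\circ\pi=w_p$ by two writes per swapping. Record this version and undo the writes. Test each version recorded for $X$ against the first, and use Lemma 2.7. ∎

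Here and below, atoms that do not occur in the input always have themselves as value, and are left out of the arrays.

### 4.3 Matching

We decide whether a solution exists, since writing one out can take quadratic space. For example, match $[a_1]\cdots[a_r]\langle W_1,\dots,W_r\rangle$ against $[b_1]\cdots[b_r]\langle Y,\dots,Y\rangle$ in the context $a_1\#Y,\dots,a_r\#Y$. Each $\sigma(W_j)$ must carry a permutation sending every $b_i$ to $a_i$.

Fix a pattern $\nabla\vdash l$ and a subject $\Delta\vdash s$. Say that $l$ **fits** $s$ if every node of $l$ other than a suspension has the same skeleton label in $s$, and every atom leaf of $l$ has the same value in $s$. This can be checked in linear time.

Suppose $l$ fits $s$, and $l|_p=\pi\cdot X$. For an atom $b$, let $\kappa_p(b)$ be the atom $a\notin\nabla(X)$ such that
$$\mathit{val}^l_p(\pi(a))=\mathit{val}^s_p(b).\tag{1}$$
There is at most one such $a$. If there is none, put $\kappa_p(b)=\bot$. Let $T_p$ consist of the skeleton and slot values of the term $s|_p$, with every atom value $b$ replaced by $\kappa_p(b)$.

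**Lemma 4.6.** The matching problem has a solution if and only if $l$ fits $s$, no $T_p$ contains $\bot$, and $T_p=T_q$ for all consecutive occurrences $p,q$ of each unknown.

*Proof.* By Lemma 2.6, $\Delta\vdash l\sigma\approx_\alpha s$ holds exactly when $l$ fits $s$ and, for each $l|_p=\pi\cdot X$, the two terms have the same skeleton and values at and below $p$.

A slot of $\sigma(X)$ whose value is a node keeps that node, shifted by $p$, as its value in $l\sigma$. A slot whose value is an atom $a$ receives the value $\mathit{val}^l_p(\pi(a))$, which is not a node at or below $p$. The same holds for $s|_p$ inside $s$, where $b$ becomes $\mathit{val}^s_p(b)$. So node values of $\sigma(X)$ and $s|_p$ must coincide, and atom values must be related by (1). The freshness conditions on $X$ say that no value of $\sigma(X)$ lies in $\nabla(X)$.

Together, these conditions say that the skeleton and values of $\sigma(X)$ are $T_p$, for every occurrence $p$ of $X$. This proves necessity.

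For sufficiency, choose one occurrence $p$ of $X$. Where it is not $\bot$, the map $\kappa_p$ is injective, and it fixes all but finitely many atoms. Extend it to a permutation $\tau$, and put $\sigma(X)=\tau\cdot(s|_p)$. Send unknowns that occur only in $\nabla$ to $[o]o$. ∎

**Proposition 4.7.** Matching reduces in linear time to deciding whether all tests pass in two histories with masks $\Delta(Y)$. If the pattern is linear, one anchored history suffices.

*Proof.* Check that $l$ fits $s$. In Lemma 4.6 it is enough to impose the condition $a\notin\nabla(X)$ at the first occurrence of $X$, since the other occurrences are compared with it. We use $\kappa_p$ and $T_p$ in this sense.

Traverse $s$, keeping an array $e$ and undoing every write on the way back.

*Inside the pattern.* At a node $p$ of $l$, the entry $e(b)$ is the atom $a$ with $\mathit{val}^l_p(a)=\mathit{val}^s_p(b)$, or $\bot$ if there is none. We also keep the inverse of this partial injection. Initially $e$ is the identity. To pass $[a]$ in $l$ and $[b]$ in $s$, overwrite the entry containing $a$, if there is one, by $\bot$. Then set $e(b)=a$.

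*At a suspension $\pi\cdot X$ of the pattern.* Apply $\pi^{-1}$ to the contents of $e$. Using the inverse, this takes at most two writes per swapping. If this is the first occurrence of $X$, overwrite the contents lying in $\nabla(X)$ by $\bot$. Now $e=\kappa_p$.

*Inside $s|_p$.* On passing an abstraction $[b]$, write its depth below $p$ into $e(b)$. Depths are coded differently from atoms and $\bot$; a depth identifies an ancestor of a given leaf. At an atom leaf $b$, the value in $T_p$ is $e(b)$. At a suspension $\rho\cdot Y$, replace $e$ by $e\circ\rho$ and record the version. Its entries outside $\Delta(Y)$ are the values of the slots of this leaf in $T_p$.

There are $O(n)$ writes in all. To compare $T_p$ with $T_q$, compare skeletons and atom leaves directly. Then make one test, with mask $\Delta(Y)$, for each pair of corresponding suspensions of an unknown $Y$. The subterms $s|_p$ are disjoint and each takes part in at most two comparisons, so there are $O(n)$ tests. If $l$ is linear there are none.

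To exclude $\bot$, check atom leaves directly, and use a second history whose bits record which entries of $e$ are $\bot$. Test each version recorded at a suspension of $Y$ against the initial all-zero version, with mask $\Delta(Y)$. This history is anchored. ∎

**Theorem 4.8 (Equivalence).** α-equivalence reduces to transitivity in deterministic time $O(n\log n)$. Closedness, and matching with linear patterns, reduce to transitivity in randomised time $O(n\log^2n)$. Hence, for every $\gamma\ge1$, either all four problems can be decided in randomised time $n^{\gamma+o(1)}$ or none can.

*Proof.* Combine Propositions 4.3(3), 4.4, 4.5 and 4.7 with Theorem 3.1. ∎

**Theorem 4.9 (Upper bounds).** Matching with arbitrary patterns, α-equivalence and closedness can be decided by deterministic combinatorial algorithms in time $O(n(1+\sqrt m)\log n)$. Here $m$ is the size of the context of the subject, the judgement or the rule, respectively. All three can be decided in randomised time $O(n^{1.346})$.

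*Proof.* Combine Propositions 4.5 and 4.7 with parts 1 and 2 of Proposition 4.3. For α-equivalence, match $\mathsf f(W,W)$ against $\Delta\vdash\mathsf f(s,t)$. ∎

### 4.4 Comparison with the literature

**Remark 4.10 (Nominal algorithms).** The bounds usually quoted for the algorithms of [4] are linear for ground problems, log-linear for non-ground α-equivalence and linear patterns, and quadratic for general matching. A quadratic bound is also known for nominal unification [12].

Theorem 3.1 does not affect the ground case. Nor does it prevent an algorithm from quickly producing the outstanding freshness conditions in a shared form: the proof of Proposition 4.4 produces them as $O(n)$ intervals. It shows that a near-linear bound cannot include *checking these conditions against a given $\Delta$*, unless transitivity can be decided in near-linear time. The definitions of [8] require that check.

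**Remark 4.11 (Techniques).** The tools in Proposition 4.3 are standard. They are path copying [6], naming by doubling [11], a split into heavy and light cases as in [2], and random linear combinations [9]. Hashing a sparse output into a small dense one is used in [1] and in earlier work cited there.

Our reductions inherit improvements to sparse matrix multiplication. By Proposition 4.4 and Theorem 2.9, α-equivalence is in deterministic time $O(n^{1.346})$. The Boolean bound $O(M^{1.3332742})$ announced in [16, Theorem 8.4] lowers this to $O(n^{1.3333})$.

## 5 Finding closed redexes

In applications the rules are usually fixed, and only the term grows. We now determine which closed rules escape the lower bound.

### 5.1 A dichotomy for fixed rules

**Definition 5.1.** Let $R=(\nabla\vdash l\to r)$ be a rule, and let $l|_p=\pi\cdot X$. An abstraction node $[a]$ above $p$ is **hidden from $p$** if $\pi^{-1}(a)\in\nabla(X)$, or if another $[a]$ lies between it and $p$. The rule is **plain** if $l$ is linear and no abstraction of $l$ is hidden from any suspension.

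**Lemma 5.2.** A node $q$ is a redex of $R$ in $\Delta\vdash s$ if and only if the following hold.

- **(R1)** $l'$ fits $s|_q$.
- **(R2)** Suppose $w$ is hidden from $p$, and the node $qw$ of $s$ is $[b]$. Then either another $[b]$ lies between $qw$ and $qp$, or $\Delta\vdash b\#s|_{qp}$.
- **(R3)** In the matching problem of Definition 2.4, the $T_p$ agree at consecutive occurrences of each unknown.

*Proof.* By Lemma 4.6 it suffices to show, given (R1), that (R2) says that no $T_p$ contains $\bot$.

Let $b$ be an atom value of $s|_{qp}$. It is not an atom of $R'$, since those atoms do not occur in $s$ and are not slots in the extended context. If $b$ is not abstracted above $p$ in $s|_q$, then $\kappa_p(b)=b$. Otherwise the right side of (1) is a node $w$, which is some $[a']$ in $l'$. Equation (1) is solvable exactly when no other $[a']$ lies between $w$ and $p$, and its solution is then $(\pi')^{-1}(a')$. So $\kappa_p(b)=\bot$ exactly when $w$ is hidden from $p$.

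Finally, for an atom $b$ of $s$, the added assumptions do not affect whether $b\#s|_{qp}$ holds. Apply Lemma 2.6(2). ∎

**Lemma 5.3.** Given $\Delta\vdash s$ of size $n$, any list of $O(n)$ queries $\Delta\vdash b\#s|_u$ can be answered in total time $O(n^{3/2}\log n)$.

*Proof.* Number the suspensions from left to right. Form a history indexed by unknowns, whose version $t$ counts the occurrences of each unknown among the first $t$ suspensions. Give each atom $b$ the mask $\{Y\mid b\#Y\in\Delta\}$. A test $(i,j,b)$ then passes exactly when $b\#Y\in\Delta$ for every unknown $Y$ in suspensions $i+1,\dots,j$.

For each atom $b$, mark the nodes whose labels mention $b$ and the nodes queried for $b$. The marked nodes form a forest under the ancestor relation. Together these forests have $O(n)$ nodes, and they can be built in one traversal with a stack for each atom.

A marked node $u$ that mentions $b$ is a leaf or an abstraction $[b]$, and its answer is immediate. Otherwise, let $u$ have $k$ children in the forest. The suspensions of $s|_u$ outside the subterms at those children form at most $k+1$ intervals, and none of them mentions $b$. So $b\#s|_u$ holds exactly when it holds at the $k$ children and the tests for these intervals pass.

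There are $O(n)$ tests. Answer them by Proposition 4.3(1), and evaluate the forests from the leaves up. ∎

**Theorem 5.4 (Dichotomy).** Fix a closed rule $R$, over a signature with a binary term-former. Consider the problem of listing all redexes of $R$ in a given $\Delta\vdash s$.

1. If $R$ is plain, the problem can be solved in time $O(n)$.
2. If $R$ is not plain, transitivity reduces to it in linear time. So, under the BMM hypothesis, it has no combinatorial algorithm with running time $O(n^{3/2-\varepsilon})$, for any $\varepsilon>0$.
3. In every case it has a deterministic combinatorial algorithm with running time $O(n^{3/2}\log^2n)$.

*Proof.* (1) Conditions (R2) and (R3) are void, and (R1) takes constant time at each node.

(2) Take a containment instance, and let $\Delta$, $u_k$, $s$ and $t$ be as in Theorem 3.1, built from atoms and unknowns that do not occur in $R$. By Lemma 2.7, all atom leaves of $l$ are bound.

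*Suppose an unknown $X$ occurs at least twice in $l$.* Replace its first suspension by $s$, its other suspensions by $t$, and all remaining suspensions by $[o]o$. Add to $\Delta$ the assumptions that all atoms of $R$ are fresh for all $X_j$. Then (R1) holds at the root. No inserted term has an atom of $R$ as a value, so (R2) holds and each $\kappa_p$ fixes the values that occur. Thus (R3) says that $s$ and $t$ have equal values. The added assumptions do not affect bad slots. So the root is a redex exactly when containment holds.

*Suppose $l$ is linear and $w$ is hidden from $p$.* For $i\in I$ and a term $u$, obtain $L_i[u]$ from $l$ as follows.

- Give the abstraction $w$ the atom $a_i$.
- Give the other abstractions distinct new atoms $d_1,d_2,\dots$, the same for every $i$.
- Rename each atom leaf along with its binder.
- Put $u$ at $p$, and $[o]o$ at the other suspensions.

Add to $\Delta$ the assumptions that $d_1,d_2,\dots$ are fresh for all $X_j$. With $i_1,\dots,i_r$ listing the $i$ such that $(i,k)\in A$, put
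$$g_k=L_{i_1}[\,L_{i_2}[\cdots L_{i_r}[u_k]\cdots]\,],\qquad g=\langle g_k\mid k\in K\rangle.$$
Since $R$ is fixed, this has linear size.

Consider the root of the copy of $L_i$ in $g_k$. Condition (R1) holds and (R3) is void. Every atom leaf is bound within its own copy or its own $[o]o$, and $d_1,d_2,\dots$ are not slots of any $X_j$. So (R2) can fail only for $w$ and $p$. The atom $a_i$ is abstracted nowhere else in $g_k$. Hence
$$\text{this node is a redex}\iff(i,j)\in C\text{ for all }j\text{ with }(k,j)\in B.\tag{2}$$
Containment holds exactly when all these nodes are listed.

(3) Condition (R1) takes linear time in total. Condition (R2) makes $O(n)$ freshness queries, which Lemma 5.3 answers.

For (R3), first discard every $q$ at which two subterms to be compared have different numbers of nodes. At each remaining $q$ satisfying (R1), run the traversal of Proposition 4.7, entering only the subterms that face repeated unknowns.

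We claim that each node $x$ of $s$ is entered $O(\log n)$ times in this way. Let $h\ge1$ bound the height of $l$, and fix an occurrence $p$ of a repeated unknown. If $s|_{qp}$ is entered, it has at most half as many nodes as $s|_q$, because $s|_q$ contains a disjoint subterm with equally many. Consider those $q$ for which $s|_{qp}$ is entered and contains $x$, and group them by depth modulo $h$. If $q_1$ is above $q_2$ in one group, then $q_2$ lies at or below $q_1p$. So the number of nodes at least halves from one member of a group to the next. This proves the claim.

Each traversal restores the array, so the traversals concatenate into one history of size $O(n\log n)$. Its masks are the sets $\Delta(Y)\cup\mathit{atms}(R')$, of total size $O(n)$. Proposition 4.3(1) gives the result of every test in time $O(n^{3/2}\log^2n)$. ∎

**Example 5.5.** Of the five λ-calculus rules in the introduction of [8], the rules $(\beta_{\mathtt{app}})$, $(\beta_{\mathtt{var}})$ and $(\beta_{\mathtt{lam}})$ are plain. The last has a freshness condition, but on an unknown that lies under no abstraction of the left-hand side. The other two,
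$$a\#Y\vdash\mathsf{app}(\mathsf{lam}([a]Y),X)\to Y\qquad\text{and}\qquad a\#X\vdash\mathsf{lam}([a]\mathsf{app}(X,a))\to X,$$
are not plain.

Listing the redexes of either one multiplies Boolean matrices. Given $N\times N$ matrices $P$ and $Q$, take $A=I\times K$, let $B$ be the transpose of $Q$, and let $C$ be the complement of $P$. By (2), the copy of $L_i$ in $g_k$ is a redex exactly when $(PQ)[i,k]=0$.

### 5.2 Ground terms

On ground terms the histories in Theorem 5.4 have no tests, so the redexes of a fixed rule can be listed in near-linear time. If the rule is part of the input, the difficulty returns. This contrasts with first-order linear patterns, whose occurrences can be listed in near-linear time even then [5]. The proof adapts a reduction from BMM to text-to-pattern Hamming distances, usually attributed to Indyk (see [10]).

**Proposition 5.6.** Multiplying $N\times N$ Boolean matrices reduces in time $O(N^2)$ to listing the redexes of one closed rule in a ground term. The rule is part of the input and has a linear left-hand side.

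*Proof.* Let $P$ and $Q$ be indexed by $1,\dots,N$. Put
$$l_x=[a_x]\mathsf f(X_x,l_{x+1})\quad(1\le x\le2N),\qquad l_{2N+1}=X_{2N+1},$$
and $\nabla=\{a_x\#X_{x+d}\mid P[x,d]=1\}$. The rule $\nabla\vdash l_1\to[o]o$ is closed, by Lemma 2.7.

The subject is $s_1$, where $s_i=[b_i]\mathsf f(v_i,s_{i+1})$ for $1\le i\le N^2+2N$, and the chain ends with $[o]o$. Here $v_{yN+d}=b_{yN}$ if $Q[d,y]=1$, and every other $v_i$ is $[o]o$.

Fix $x,y\in\{1,\dots,N\}$ and put $h=yN-x$. The freshened pattern fits $s_{h+1}$. By Lemma 5.2, this subterm fails to be a redex exactly when there are $k,d$ with $P[k,d]=1$ and $v_{h+k+d}=b_{h+k}$. The last equation forces $N$ to divide $h+k$, so $k=x$, and it then says that $Q[d,y]=1$. Thus $s_{h+1}$ is a redex exactly when $(PQ)[x,y]=0$. ∎

## 6 Conclusions

Closed rewriting avoids the search for a permutation, but it must still check freshness conditions against a context. For α-equivalence, closedness and linear patterns, this check costs the same as testing transitivity, up to logarithmic factors and randomisation. Under the BMM hypothesis, the best combinatorial exponent is $3/2$ for these problems, for general matching, and for listing the redexes of any fixed closed rule that is not plain. Near-linear bounds remain available for the three basic operations when the context has bounded size, and for listing the redexes of plain rules.

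Three questions remain open. We have not reduced matching with non-linear patterns to transitivity, only to sparse integer matrix multiplication. For non-plain rules with linear left-hand sides, our lower bound concerns listing redexes, and does not cover deciding whether one exists. Finally, we have no upper bound matching Proposition 5.6 when the rule is part of the input.

## References

1. A. Abboud, K. Bringmann, N. Fischer and M. Künnemann. The time complexity of fully sparse matrix multiplication. SODA 2024. arXiv:2309.06317.
2. N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. *Algorithmica* 17, 1997.
3. N. G. de Bruijn. Lambda calculus notation with nameless dummies. *Indagationes Mathematicae* 34, 1972.
4. C. Calvès and M. Fernández. Matching and alpha-equivalence check for nominal terms. *Journal of Computer and System Sciences* 76, 2010.
5. R. Cole, R. Hariharan and P. Indyk. Tree pattern matching and subset matching in deterministic $O(n\log^3n)$-time. SODA 1999.
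6. J. R. Driscoll, N. Sarnak, D. D. Sleator and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences* 38, 1989.
7. M. Fernández and M. J. Gabbay. Nominal rewriting. *Information and Computation* 205, 2007.
8. M. Fernández and M. J. Gabbay. Closed nominal rewriting and efficiently computable nominal algebra equality. LFMTP 2010. arXiv:1009.2791.
9. R. Freivalds. Probabilistic machines can use less running time. IFIP Congress 1977.
10. P. Gawrychowski and P. Uznański. Towards unified approximate pattern matching for Hamming and $L_1$ distance. ICALP 2018.
11. R. M. Karp, R. E. Miller and A. L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. STOC 1972.
12. J. Levy and M. Villaret. An efficient nominal unification algorithm. RTA 2010.
13. C. Urban, A. M. Pitts and M. J. Gabbay. Nominal unification. *Theoretical Computer Science* 323, 2004.
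14. V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM* 65, 2018.
15. P. Cui, Y. Liu and D. P. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717.
16. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. Preprint, arXiv:2612.46974.
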